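# Steepest Descent with Viscosity Curvature and the Hölder Exponent 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi$ be a $\mathscr C^1$ function, bounded from below, on a real Hilbert space $H$. On a connected component of $\{\nabla\Phi\neq0\}$, we study the system

$$\text{(SDC)}\quad \dot x(t)+\big[|\nabla\Phi(x(t))|^2/\kappa(x(t))\big]\nabla\Phi(x(t))=0,$$

where $\kappa$ is continuous, positive, and equal to $\langle\nabla^2\Phi\,\nabla\Phi,\nabla\Phi\rangle$ in the viscosity sense. Alvarez and Cabot showed that $|\nabla\Phi(x(t))|=e^{-t}|\nabla\Phi(x(0))|$ when $\Phi$ has a locally Lipschitz Hessian. We prove this identity for every solution as soon as $\nabla\Phi$ has locally a modulus of continuity $o(r^{1/3})$. Global solutions exist if $H$ is finite-dimensional or $\Phi$ is locally semiconvex, and they are unique in the second case.

The modulus $o(r^{1/3})$ cannot be replaced by $O(r^{1/3})$. For a convex function of two variables with the latter regularity, the gradient decays only like $t^{-1/2}$.

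**Key Words.** Gradient systems, exponential decay, infinity Laplacian, viscosity solutions, optimal regularity.

## 1. Introduction

Throughout, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. The function $\Phi:H\to\mathbb R$ is of class $\mathscr C^1$ and bounded from below, and $\Omega$ is a connected component of $\{\nabla\Phi\ne0\}$. Alvarez and Cabot (Ref. 1) introduced the steepest descent with curvature,

$$\text{(SDC)}\quad \dot x+\lambda(x)\nabla\Phi(x)=0,\qquad \lambda=|\nabla\Phi|^2/\kappa,$$

where

$$\kappa=\langle\nabla^2\Phi\,\nabla\Phi,\nabla\Phi\rangle.\tag{1}$$

Their main theorem (Ref. 1, Theorem 3.1) assumes that $\Phi$ is $\mathscr C^2$, that $\nabla^2\Phi$ is locally Lipschitz, and that $\kappa>0$ on $\Omega$. It states that each $x_0\in\Omega$ is the origin of a unique global solution, along which

$$|\nabla\Phi(x(t))|=e^{-t}|\nabla\Phi(x_0)|.\tag{2}$$

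No second derivative appears in (2), and the system uses the Hessian only through the scalar $\kappa$. The right side of (1) is the infinity Laplacian $\Delta_\infty\Phi$, which has a meaning in the viscosity sense when the Hessian does not exist. We ask how much smoothness (2) requires. The answer involves the local Hölder constant

$$\mathcal L(x)=\lim_{r\downarrow0}\ \sup\left\{\frac{|\nabla\Phi(z)-\nabla\Phi(z')|}{|z-z'|^{1/3}}:\ z,z'\in B(x,r),\ z\neq z'\right\}\tag{3}$$

and the condition

$$\text{(R)}\quad \mathcal L(x)=0\quad\text{for all }x\in\Omega .$$

This condition holds if $\nabla\Phi$ has locally a modulus of continuity $o(r^{1/3})$, for instance if it is locally Hölder with an exponent larger than $1/3$.

Suppose that (R) holds and that $\Delta_\infty\Phi=\kappa$ in the viscosity sense, with $\kappa$ continuous and positive. We prove that every solution of (SDC) satisfies (2). Solutions exist and are global under the further condition

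$$\text{(E)}\quad \dim H<\infty,\quad\text{or}\quad \Phi\text{ is locally semiconvex on }\Omega,$$

and they are unique in the semiconvex case (Theorem 3.2). Every $\mathscr C^2$ function satisfies (R) and is locally semiconvex, so this contains the theorem of Ref. 1. Under (R) and (E), the inequality $\Delta_\infty\Phi\ge\kappa>0$ already allows one to parametrize every steepest descent curve so that (2) holds (Theorem 3.3). Both results fail for locally $1/3$-Hölder gradients, even in the plane (Example 4.1). We make no claim about existence when (E) fails.

Later work on such systems has taken other directions. Flows that prescribe the evolution of the gradient norm by means of the Hessian reappear in Ref. 2, for $\mathscr C^2$ functions. Closed-loop time scalings for convex functions are studied in Ref. 3. The non-oscillation theorem of Ref. 4, for analytic functions in finite dimension, bears on the sign of $\kappa$ along a trajectory. For convex functions, it is classical that the gradient norm does not increase along steepest descent (Ref. 5), but this does not identify its derivative.

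The closest results belong to the theory of the infinity Laplacian. Aronsson (Ref. 6) used the fact that a $\mathscr C^2$ solution of $\Delta_\infty u=0$ has constant speed along its gradient curves. His singular solution $|\xi|^{4/3}-|\eta|^{4/3}$ (Ref. 7) lacks this property, and Example 4.1 is modeled on it. Crasta and Fragalà (Ref. 8) use the corresponding conservation law for $\mathscr C^{1,1}$ solutions of $\Delta_\infty u=-1$. For general subsolutions in $\mathbb R^n$, one can select ascending curves along which the slope stays at or above its initial value (Ref. 9). The speed along streamlines in planar convex rings is studied in Ref. 10.

To our knowledge, a chain rule along all gradient curves was not known for any Hölder exponent below $1$. The threshold that we find is the one in the Onsager problem on conservation of energy (Ref. 11). Our proof uses no mollification, and its constants do not depend on the dimension.

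## 2. Preliminaries

**2.1. Curvature without a Hessian.** Let $u$ be a $\mathscr C^1$ function on an open subset of $H$. A bounded self-adjoint operator $X$ is an *upper Hessian* of $u$ at $x$ if

$$u(x+e)\le u(x)+\langle\nabla u(x),e\rangle+\tfrac12\langle Xe,e\rangle\quad\text{for all small }e.$$

Lower Hessians are defined by the reverse inequality. For a continuous function $\kappa$, we write $\Delta_\infty u\ge\kappa$ if

$$\langle X\nabla u(x),\nabla u(x)\rangle\ge\kappa(x)$$

for every $x$ and every upper Hessian $X$ at $x$. We write $\Delta_\infty u\le\kappa$ if the reverse inequality holds for all lower Hessians, that is, if $\Delta_\infty(-u)\ge-\kappa$. Equality means that both hold.

These are the usual viscosity notions. If $u$ is $\mathscr C^2$, they agree with the pointwise ones: every upper Hessian dominates $\nabla^2u(x)$, and $\nabla^2u(x)+\varepsilon I$ is an upper Hessian for each $\varepsilon>0$.

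**2.2. Steepest Descent Curves.** Consider the equation

$$\text{(SD)}\quad y'(s)+\nabla\Phi(y(s))=0.$$

Solutions of (SD) and (SDC) are understood to be $\mathscr C^1$ curves in $\Omega$. If $\lambda$ is continuous and positive on $\Omega$, the substitution

$$x(t(s))=y(s),\qquad t(s)=\int_0^s\frac{d\sigma}{\lambda(y(\sigma))},\tag{4}$$

is a bijection between the solutions of the two systems. It preserves maximality.

Local semiconvexity means that each point has a neighborhood on which, for some $c\geq 0$,

$$\langle\nabla\Phi(z)-\nabla\Phi(z'),z-z'\rangle\ge-c|z-z'|^2.$$

The following facts are standard.

**Lemma 2.1.** Assume (R) and (E).

(i) Each point of $\Omega$ is the origin of a maximal solution of (SD), which is unique if $\Phi$ is locally semiconvex.

(ii) Along a maximal solution $y:[0,S)\to\Omega$, the norm $|\nabla\Phi(y)|$ cannot stay between two positive constants.

**Proof.** (i) In finite dimension, this is the Peano theorem. In the semiconvex case, work in a small ball on which $\nabla\Phi$ is bounded and uniformly continuous. On a fixed short interval, the Euler polygons with step $h$ satisfy $|y_h'+\nabla\Phi(y_h)|\le\varepsilon_h$ almost everywhere, with $\varepsilon_h\to0$ as $h\to0$. Therefore

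$$(d/ds)|y_h-y_k|\le c|y_h-y_k|+\varepsilon_h+\varepsilon_k$$

almost everywhere. By the Gronwall lemma, the polygons converge uniformly to a solution. The same inequality gives uniqueness.

(ii) Suppose otherwise. Since $(d/ds)\Phi(y)=-|\nabla\Phi(y)|^2$ and $\Phi$ is bounded from below, $S$ is finite. The curve is Lipschitz, so it has a limit at $S$. This limit is not critical, hence it lies in $\Omega$. By (i), the solution can be continued, a contradiction. $\square$

**2.3. Convexity of the Sup-Convolution in Time.** For $m=0$ and $H=\mathbb R^n$, the next lemma is a known convexity criterion (Refs. 12–13). We prove the version that we need. The proof uses the Stegall principle (Ref. 14): a bounded continuous function on a nonempty closed bounded convex subset of a Hilbert space attains its maximum after the addition of a suitable linear form of arbitrarily small norm.

**Lemma 2.2.** Let $m\in\mathbb R$. Suppose that $u$ is $\mathscr C^1$ on a neighborhood of $\bar B(x,r)$ and satisfies there $0<|\nabla u|\le K$ and $\Delta_\infty u\ge m$. Put $w(0)=u(x)$ and

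$$w(t)=\sup_{|z-x|\le r}\big[u(z)-|z-x|^2/(2t)\big],\qquad t>0.$$

Then

$$w(2t)-2w(t)+w(0)\ge mt^2,\qquad 0<t\le r/(8K).\tag{5}$$

**Proof.** Since $u(x)\le w(t)\le u(x)+K^2t/2$, the function $w$ is continuous at $0$. It therefore suffices to show that $w(t)-mt^2/2$ is convex on $(0,r/(4K)]$.

Suppose that it is not. Then there are $0<a<b\le r/(4K)$ and a polynomial $q$, with constant second derivative $m'<m$, such that $w-q$ vanishes at $a$ and $b$ and is positive somewhere between them. On $\bar B(x,r)\times[a,b]$, consider

$$F(z,t)=u(z)-|z-x|^2/(2t)-q(t).$$

We have $\sup F>0$, whereas $F\le0$ for $t\in\{a,b\}$. For $|z-x|=r$,

$$F(z,t)\le u(x)+Kr-2Kr-q(t)\le\sup F-Kr.$$

Hence there are arbitrarily small $(p,\tau)\in H\times\mathbb R$ such that $F(z,t)-\langle p,z\rangle-\tau t$ attains its maximum at an interior point $(\bar z,\bar t)$.

Set $v=(\bar z-x)/\bar t$ and $G=\nabla u(\bar z)$. The first-order conditions are $G=v+p$ and $q'(\bar t)+\tau=|v|^2/2$. We also have the identity

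$$\frac{|\bar tv+e|^2}{2(\bar t+h)}=\frac{\bar t|v|^2}{2}+\langle v,e\rangle-\frac{h|v|^2}{2}+\frac{|e-hv|^2}{2(\bar t+h)}.$$

Comparing the values at $(\bar z+e,\bar t+h)$ and $(\bar z,\bar t)$, we obtain, for small $e$ and $h$,

$$u(\bar z+e)\le u(\bar z)+\langle G,e\rangle+|e-hv|^2/(2a)+m'h^2/2.$$

Take $h=\langle G,e\rangle/|G|^2$. The last two terms become a quadratic form in $e$, which defines an upper Hessian $X$ at $\bar z$. It satisfies

$$\langle XG,G\rangle=|p|^2/a+m'.$$

This is less than $m$ for small $p$, a contradiction. $\square$

## 3. Steepest Descent with Curvature for Hölder Gradients

**3.1. Chain Rule along SD.** Along an ascending gradient curve, the supremum defining $w$ is nearly attained, so (5) should control the change of speed. The difficulty is that the error depends on the oscillation of the velocity. The Hölder condition bounds it only by $O(t^{5/3})$, which is much larger than the term $mt^2$ that we want to detect.

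To overcome this, we apply (5) at a translated base point. A suitable translation produces a positive term that controls the second differences of the velocity, and this term absorbs the error after integration.

**Proposition 3.1.** Let $L>0$ and $m\in\mathbb R$. Suppose that $u$ is $\mathscr C^1$ on an open ball $B\subset H$ and satisfies there

$$0<|\nabla u|\le K,\qquad|\nabla u(z)-\nabla u(z')|\le L|z-z'|^{1/3},\qquad\Delta_\infty u\ge m.$$

Let $y:[a,b]\to B$ solve $y'=\nabla u(y)$, and put $E=\frac12|\nabla u(y)|^2$. Then

$$E(b)-E(a)\ge(m-C_0L^3)(b-a),\qquad C_0=4\cdot10^4.\tag{6}$$

**Proof.** Write $T=b-a$, $g=\nabla u(y)$, and $A=\frac12u(y)$, so that $A'=\frac12|g|^2=E$. For a function $f$ on $[a,b]$, set

$$\delta_tf(s)=f(s+t)-f(s),\qquad\delta_t^2f(s)=f(s+2t)-2f(s+t)+f(s).$$

The hypotheses give

$$|\delta_tg|\le L(Kt)^{1/3},\tag{7}$$

$$|u(z')-u(z)-\langle\nabla u(z),z'-z\rangle|\le L|z'-z|^{4/3},\qquad z,z'\in B.\tag{8}$$

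Choose $r>0$ such that $\bar B(y(s),2r)\subset B$ for all $s$, and let $t_1=\min\{r/(8K),T/4\}$.

*Step 1. A pointwise inequality.* Fix $0<t\le t_1$, $s\in[a,b-2t]$, and $|e|\le r$. Let $w$ be the function of Lemma 2.2 at the point $x=y(s)+e$. By (8),

$$w(0)\le2A(s)+\langle g(s),e\rangle+L|e|^{4/3}.\tag{9}$$

The Cauchy–Schwarz inequality gives $|\delta_ty(s)|^2/(2t)\le\delta_tA(s)$. Testing the supremum with $z=y(s+t)+e$ and using (8), we find

$$w(t)\ge A(s)+A(s+t)+\langle g(s+t),e\rangle-L|e|^{4/3}.\tag{10}$$

We now bound $w(2t)$ from above. Let $\bar g$ be the mean of $g$ on $J=[s,s+2t]$, let $g_2=g(s+2t)$, and put

$$V_t(s)=\int_J|g-g_2|^2=\int_J|g-\bar g|^2+2t|\bar g-g_2|^2.$$

Write any competitor as $z=y(s+2t)+e+\eta$. Then $z-x=2t\bar g+\eta$, so

$$\frac{|z-x|^2}{4t}=\delta_{2t}A(s)-\frac12\int_J|g-\bar g|^2+\langle\bar g,\eta\rangle+\frac{|\eta|^2}{4t}.$$

By (8),

$$u(z)\le2A(s+2t)+\langle g_2,e+\eta\rangle+2L|e|^{4/3}+2L|\eta|^{4/3}.$$

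The terms containing $\eta$ are estimated by

$$\langle g_2-\bar g,\eta\rangle-\frac{|\eta|^2}{8t}\le2t|g_2-\bar g|^2,\qquad 2L|\eta|^{4/3}-\frac{|\eta|^2}{8t}\le512L^3t^2.$$

The second estimate holds because its left side is positive only if $|\eta|^{2/3}<16Lt$. Consequently,

$$w(2t)\le A(s)+A(s+2t)+\langle g_2,e\rangle+2L|e|^{4/3}+V_t(s)+512L^3t^2.\tag{11}$$

Inserting (9)–(11) into (5) yields

$$mt^2\le\delta_t^2A(s)+\langle\delta_t^2g(s),e\rangle+5L|e|^{4/3}+V_t(s)+512L^3t^2.$$

We choose

$$e=-(10L)^{-3}|\delta_t^2g(s)|^2\,\delta_t^2g(s).$$

This is admissible, since (7) gives $|e|\le Kt/125\le r$. We obtain

$$\frac{|\delta_t^2g(s)|^4}{2000L^3}\le\delta_t^2A(s)-mt^2+512L^3t^2+V_t(s).\tag{12}$$

*Step 2. Integration.* Define

$$\omega_1(t)=\|\delta_tg\|_{L^4(a,b-t)},\qquad\omega_2(t)=\|\delta_t^2g\|_{L^4(a,b-2t)},$$

$$D=E(b)-E(a)-mT+512L^3T.$$

Since $A'=E$ is continuous,

$$\int_a^{b-2t}\delta_t^2A=\int_{b-2t}^{b-t}\delta_tA-\int_a^{a+t}\delta_tA=t^2[E(b)-E(a)]+o(t^2).$$

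The Fubini theorem and the Cauchy–Schwarz inequality give

$$\int_a^{b-2t}V_t\le\int_0^{2t}\|\delta_hg\|_{L^2(a,b-h)}^2\,dh\le T^{1/2}\int_0^{2t}\omega_1(h)^2\,dh.$$

Thus (12) implies

$$\frac{\omega_2(t)^4}{2000L^3}\le(D+o(1))\,t^2+T^{1/2}\int_0^{2t}\omega_1(h)^2\,dh,\tag{13}$$

where the term $o(1)$ is bounded on $(0,t_1]$ and tends to $0$ with $t$.

We pass from second to first differences as in the classical proof of the Marchaud inequality. On $(a,b-2t)$, we have $2\delta_tg=\delta_{2t}g-\delta_t^2g$. On the remaining interval $(b-2t,b-t)$, we use (7). This gives

$$\omega_1(t)\le\tfrac12\omega_1(2t)+\tfrac12\omega_2(t)+LK^{1/3}t^{7/12},\qquad 0<t\le t_1.\tag{14}$$

*Step 3. We have $\omega_1(t)=O(t^{1/2})$.* For $\varepsilon>0$, the number

$$M_\varepsilon=\sup_{0<t\le2t_1}\omega_1(t)/(t+\varepsilon)^{1/2}$$

is finite. In this step, $c$ denotes constants independent of $\varepsilon$ and $t$. For $t\le t_1$, the integral in (13) is at most $4M_\varepsilon^2(t+\varepsilon)^2$. Hence

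$$\omega_2(t)\le c(1+M_\varepsilon^{1/2})(t+\varepsilon)^{1/2}.$$

Also, $\omega_1(2t)\le\sqrt2\,M_\varepsilon(t+\varepsilon)^{1/2}$. Using (14) for $t\le t_1$ and the boundedness of $g$ for $t_1\le t\le2t_1$, we get

$$M_\varepsilon\le M_\varepsilon/\sqrt2+c(1+M_\varepsilon^{1/2}).$$

Therefore $M_\varepsilon$ is bounded independently of $\varepsilon$. Letting $\varepsilon\downarrow0$ proves the claim.

*Step 4. Conclusion.* The numbers $\mu_i=\limsup_{t\downarrow0}\omega_i(t)/t^{1/2}$, $i=1,2$, are finite by Step 3. From (14), $\mu_1\le\mu_1/\sqrt2+\mu_2/2$, so $\mu_1\le2\mu_2$. Dividing (13) by $t^2$ and taking upper limits, we obtain

$$D\ge\frac{\mu_2^4}{2000L^3}-2T^{1/2}\mu_1^2\ge\frac{\mu_1^4}{32000L^3}-2T^{1/2}\mu_1^2\ge-32000L^3T.$$

This implies (6). $\square$

Localizing the proposition gives the chain rule, with an error term in the critical case.

**Theorem 3.1.** Suppose that $\mathcal L$ is finite on $\Omega$, and let $\kappa:\Omega\to\mathbb R$ be continuous. Let $y:[a,b]\to\Omega$ solve (SD), and put $E=\frac12|\nabla\Phi(y)|^2$.

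(i) If $\Delta_\infty\Phi\ge\kappa$ on $\Omega$, then

$$E(b)-E(a)\le-\int_a^b\kappa(y)\,ds+C_0\int_a^b\mathcal L(y)^3\,ds.$$

(ii) If $\Delta_\infty\Phi\le\kappa$ on $\Omega$, then

$$E(b)-E(a)\ge-\int_a^b\kappa(y)\,ds-C_0\int_a^b\mathcal L(y)^3\,ds.$$

In particular, if (R) holds and $\Delta_\infty\Phi=\kappa$, then $E$ is of class $\mathscr C^1$ and

$$E'(s)=-\kappa(y(s)).\tag{15}$$

**Proof.** (i) Fix $s\in[a,b)$ and $\varepsilon>0$. On a small ball about $y(s)$, the function $u=\Phi$ satisfies the hypotheses of Proposition 3.1 with

$$L=\mathcal L(y(s))+\varepsilon,\qquad m=\kappa(y(s))-\varepsilon.$$

Apply the proposition to the arc $y|_{[s,s+h]}$ run backward. Letting $h$ and then $\varepsilon$ tend to $0$, we see that the upper right Dini derivative satisfies

$$D^+E(s)\le-\kappa(y(s))+C_0\mathcal L(y(s))^3.\tag{16}$$

By (3), $\mathcal L$ is upper semicontinuous. The right side of (16) is therefore bounded on $[a,b]$ and is a decreasing limit of continuous functions $f_k$. The continuous function $E(s)-\int_a^sf_k$ has nonpositive upper right Dini derivative everywhere, so it is nonincreasing. Letting $k\to\infty$ proves (i).

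(ii) Argue in the same way with $u=-\Phi$, for which $y$ itself is ascending and $\Delta_\infty u\ge-\kappa$. $\square$

**3.2. SDC Dynamical System.** Assume that (R) holds and that $\Delta_\infty\Phi=\kappa$, with $\kappa$ continuous and positive on $\Omega$. Let $x:[0,T)\to\Omega$ solve (SDC), and let $y$ be the solution of (SD) associated with it by (4). Since $ds/dt=\lambda(x)$, formula (15) gives

$$(d/dt)\tfrac12|\nabla\Phi(x)|^2=-\lambda(x)\kappa(x)=-|\nabla\Phi(x)|^2.$$

Hence (2) holds on $[0,T)$.

Assume in addition (E). By (4) and Lemma 2.1(i), each $x_0\in\Omega$ is the origin of a maximal solution, which is unique in the semiconvex case. If a maximal solution had $T<\infty$, then (2) would keep $|\nabla\Phi(y)|$ between $e^{-T}|\nabla\Phi(x_0)|$ and $|\nabla\Phi(x_0)|$. Lemma 2.1(ii) excludes this. We have proved our main result.

**Theorem 3.2.** Let $\Phi:H\to\mathbb R$ be $\mathscr C^1$ and bounded from below, and let $\Omega$ be a connected component of $\{\nabla\Phi\neq0\}$ on which (R) holds. Suppose that $\Delta_\infty\Phi=\kappa$ on $\Omega$ in the viscosity sense, where $\kappa:\Omega\to(0,\infty)$ is continuous.

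(i) Every solution of (SDC) with $x(0)=x_0\in\Omega$ satisfies

$$|\nabla\Phi(x(t))|=e^{-t}|\nabla\Phi(x_0)|$$

on its interval of definition.

(ii) If $H$ is finite-dimensional or $\Phi$ is locally semiconvex on $\Omega$, then each $x_0\in\Omega$ is the origin of a $\mathscr C^1$ solution $x:[0,\infty)\to\Omega$, and every maximal solution is global.

(iii) If $\Phi$ is locally semiconvex on $\Omega$, this solution is unique.

**Remark 3.1.** If $\Phi$ is $\mathscr C^2$, its gradient is locally Lipschitz. Then (R) and local semiconvexity hold, and $\kappa$ is given by (1). We recover Theorem 3.1 of Ref. 1, without its Lipschitz condition on the Hessian.

**Remark 3.2.** Exponential decay survives at the exponent $1/3$ when the Hölder constant is small relative to the curvature. Suppose that $\Delta_\infty\Phi\ge\kappa>0$ and $C_0\mathcal L^3\le\vartheta\kappa$ on $\Omega$, with $\kappa$ continuous and $\vartheta<1$. Then (4) and (16) show that every solution of (SDC) satisfies

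$$|\nabla\Phi(x(t))|\le e^{-(1-\vartheta)t}|\nabla\Phi(x_0)|.$$

In finite dimension, the viscosity equation is also necessary for (2). Thus, under (R), it characterizes the continuous positive stepsizes that produce this decay.

**Proposition 3.2.** Let $\dim H<\infty$ and let $\lambda:\Omega\to(0,\infty)$ be continuous. If every solution of $\dot x+\lambda(x)\nabla\Phi(x)=0$ in $\Omega$ satisfies (2), then $\Delta_\infty\Phi=|\nabla\Phi|^2/\lambda$ on $\Omega$ in the viscosity sense.

**Proof.** Put $\kappa=|\nabla\Phi|^2/\lambda$ and fix $z\in\Omega$. The Peano theorem gives a solution $y$ of (SD) on an open interval containing $0$, with $y(0)=z$. Write $g=\nabla\Phi(y)$, $g_0=g(0)$, and $E=\frac12|g|^2$. By (2) and (4), $E'=-\kappa(y)$. Since

$$\langle g-g_0,g\rangle=E-E(0)+\tfrac12|g-g_0|^2,$$

we have

$$\Phi(y(s))-\Phi(z)-\langle g_0,y(s)-z\rangle=\tfrac12\kappa(z)s^2+o(s^2)-\tfrac12\int_0^s|g-g_0|^2.$$

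Moreover, $y(s)-z=-sg_0+o(s)$. The last term of the display, taken with its sign, is nonnegative for $s<0$ and nonpositive for $s>0$. Letting $s\uparrow0$ gives $\langle Xg_0,g_0\rangle\ge\kappa(z)$ for every upper Hessian $X$ at $z$. Letting $s\downarrow0$ gives the reverse inequality for every lower Hessian. $\square$

**3.3. One-Sided Curvature Bounds and Other Variants.** The infinity Laplacian of a function need not be continuous, even when its gradient is Lipschitz. A positive lower bound is enough to obtain trajectories that satisfy (2).

**Theorem 3.3.** Assume (R), (E), and $\Delta_\infty\Phi\ge\kappa$ on $\Omega$, with $\kappa$ continuous and positive. Let $y:[0,S)\to\Omega$ be a maximal solution of (SD) with $y(0)=x_0$. There is a unique increasing homeomorphism $s:[0,\infty)\to[0,S)$ such that $x=y\circ s$ satisfies (2). Moreover:

(i) The curve $x$ is locally Lipschitz, and $|\dot x|\le|\nabla\Phi(x)|^3/\kappa(x)$ almost everywhere.

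(ii) At every $t$ such that $\nabla\Phi$ is Fréchet differentiable at $x(t)$,

$$\dot x+\big[|\nabla\Phi(x)|^2/\langle\nabla^2\Phi(x)\nabla\Phi(x),\nabla\Phi(x)\rangle\big]\nabla\Phi(x)=0.$$

(iii) If $\kappa\ge M|\nabla\Phi|^2$ with $M>0$, then $x(t)$ converges strongly to a critical point $x_\infty$, and

$$|x(t)-x_\infty|\le e^{-t}|\nabla\Phi(x_0)|/M.$$

**Proof.** Define the continuous function

$$\theta(s)=\log\big[|\nabla\Phi(x_0)|/|\nabla\Phi(y(s))|\big].$$

By (16), its lower right Dini derivative is at least $\kappa(y)/|\nabla\Phi(y)|^2$, which is continuous and positive. Hence $\theta$ is strictly increasing. Its inverse is locally Lipschitz, with derivative at most $|\nabla\Phi|^2/\kappa$ almost everywhere. By Lemma 2.1(ii), $\theta$ maps $[0,S)$ onto $[0,\infty)$.

Property (2) is equivalent to $s=\theta^{-1}$, which proves the first assertion and (i). At a point as in (ii), $\theta$ has the derivative $\langle\nabla^2\Phi\nabla\Phi,\nabla\Phi\rangle/|\nabla\Phi|^2$. This derivative is positive by the Dini estimate, and differentiating the inverse gives (ii). In case (iii), we have $|\dot x(t)|\le e^{-t}|\nabla\Phi(x_0)|/M$, and it remains to integrate and use (2). $\square$

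**Remark 3.3.** Under the hypotheses of Theorem 3.2, replace $\lambda$ by $|\nabla\Phi|^\alpha/\kappa$ with $\alpha>0$. Formula (15) gives

$$(d/dt)|\nabla\Phi(x)|^2=-2|\nabla\Phi(x)|^\alpha.$$

If (E) holds, the gradient tends to $0$ along every maximal solution, by Lemma 2.1(ii). The polynomial, exponential, and finite-time laws of Theorem 3.2 in Ref. 1 therefore remain valid.

**Remark 3.4.** The proof of Theorem 3.1 is local and does not use the lower bound on $\Phi$. Let $u$ be a $\mathscr C^1$ viscosity solution of $\Delta_\infty u=0$ on an open subset of $H$, whose gradient has locally a modulus of continuity $o(r^{1/3})$. Along any gradient curve, $|\nabla u|$ is continuous, and it is locally constant wherever it is nonzero. It is therefore constant. This extends the property of $\mathscr C^2$ solutions recalled in Section 1.

## 4. Optimality of the Assumptions

In both examples, $H=\mathbb R^2$, with coordinates $(\xi,\eta)$.

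**Example 4.1. Failure at the Exponent 1/3.** Let $\psi\in\mathscr C^2(\mathbb R)$ be bounded from below, and set

$$\Phi(\xi,\eta)=\psi(\xi)+|\eta|^p,\qquad4/3\le p<2.$$

This function is locally semiconvex, and its gradient is locally Hölder with exponent $p-1$. We claim that $\Delta_\infty\Phi=\kappa$, where

$$\kappa(\xi,\eta)=\psi'(\xi)^2\psi''(\xi)+p^3(p-1)|\eta|^{3p-4}.$$

For $p=4/3$, the last term is the constant $64/81$.

Off the axis $\eta=0$, the claim is a direct computation. On the axis there is no upper Hessian, because $p<2$. If $X$ is a lower Hessian there, restriction to the axis gives $X_{11}\le\psi''(\xi)$. Since $\nabla\Phi=(\psi'(\xi),0)$,

$$\langle X\nabla\Phi,\nabla\Phi\rangle\le\psi'(\xi)^2\psi''(\xi)\le\kappa(\xi,0),$$

which proves the claim.

First take $\psi(\xi)=\xi^2/2$. Then $\Phi$ is convex and coercive, and $\kappa>0$ on $\Omega=\mathbb R^2\setminus\{0\}$. Every steepest descent curve with $\xi(0)\ne0$ reaches the axis in finite time, at a noncritical point, and stays on it. For $p>4/3$, Theorem 3.2 applies, although $\Phi$ has no Hessian on the axis. For $p=4/3$, the system (SDC) on the axis reads

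$$\dot\xi=-\xi^3/(\xi^2+64/81).$$

Thus $\xi\to0$ and $(d/dt)\xi^{-2}\to81/32$. For every initial point with $\xi(0)\ne0$, it follows that

$$|\nabla\Phi(x(t))|\sim(4\sqrt2/9)\,t^{-1/2},\qquad t\to\infty.$$

In Theorem 3.2, condition (R) therefore cannot be replaced by the boundedness of $\mathcal L$.

Next take $\psi(\xi)=\cos\xi$ and $p=4/3$. Then

$$\kappa=64/81-\sin^2\xi\,\cos\xi\ge64/81-1/2>0.$$

The steepest descent curve from $(\xi_0,0)$, with $0<\xi_0<\pi/2$, stays on the axis and satisfies $\xi'=\sin\xi$. Along it, $|\nabla\Phi|=\sin\xi$ increases until $\xi=\pi/2$. No parametrization of this curve satisfies (2), so Theorem 3.3 also fails at the exponent $1/3$.

Finally, replace $|\eta|^{4/3}$ by $c|\eta|^{4/3}$, with $c>0$. On the axis, $\mathcal L$ is proportional to $c$, while $E'+\kappa=64c^3/81$. The error term $\mathcal L^3$ in Theorem 3.1 thus has the correct order.

**Example 4.2. Exact Decay without Uniqueness.** For $4/3<p<2$, let

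$$f(\xi,\eta)=\xi-|\eta|^p,\qquad\Phi=e^{8f}.$$

The function $\Phi$ is positive and has no critical point. Its gradient is locally Hölder with exponent $p-1>1/3$. Off the axis, its infinity Laplacian is

$$\kappa=(8\Phi)^3\big[8|\nabla f|^4-p^3(p-1)|\eta|^{3p-4}\big].$$

This expression is continuous on $\mathbb R^2$. It is positive because $p^3(p-1)<8$ and

$$|\eta|^{3p-4}\le\max\{1,|\eta|^{4p-4}\}\le|\nabla f|^4.$$

On the axis there is no lower Hessian. Every upper Hessian there satisfies $X_{11}\ge64\Phi$, and hence $\langle X\nabla\Phi,\nabla\Phi\rangle\ge8(8\Phi)^3=\kappa$. So $\Delta_\infty\Phi=\kappa$ on $\mathbb R^2$.

Up to a change of time, the solutions of (SDC) are those of

$$\xi'=-1,\qquad\eta'=p\,\operatorname{sign}(\eta)|\eta|^{p-1}.$$

A solution from the origin may leave the axis at any time. Thus uniqueness can fail for every Hölder exponent in $(1/3,1)$, and semiconvexity cannot be omitted from Theorem 3.2(iii). By parts (i) and (ii) of that theorem, all the corresponding maximal solutions of (SDC) are nevertheless global and satisfy (2).
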